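# Semi-Supervised Sparse Gaussian Classification: Exact Computational Threshold and All-or-Nothing Transition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We locate the computational threshold of semi-supervised sparse Gaussian classification up to a factor $1+o(1)$ in the number of unlabeled samples. Hardness is understood in the low-degree sense. The threshold $n^*$ has a one dimensional variational formula, and we prove two results. (i) With $(1+\varepsilon)n^*$ unlabeled samples, a nearly linear time algorithm outputs exactly the Bayes classifier. (ii) With $(1-\varepsilon)n^*$ samples, every estimator of degree at most $p^{c}$ in the unlabeled data has vanishing correlation with the signal and with the labels, however it uses the labeled data. For dimension $p$, sparsity $k$, signal strength $\lambda$ and $L$ labels, the formula reduces in the simplest regime to $n^*\sim 2p\,e^{-1-\lambda L/k}/\lambda^2$. We also find the exact gain from unlabeled data below the threshold. The lower bound follows from a finite sample theorem for rectangular rank-one models with arbitrary independent bounded priors.

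## 1 Introduction

The sparse mixture of two Gaussians is a basic model in which labeled and unlabeled data help each other. Suppose the class means are $\pm\boldsymbol\mu\in\mathbb R^p$, where $\boldsymbol\mu$ has $k$ nonzero entries of magnitude $\sqrt{\lambda/k}$. A supervised learner needs on the order of $k\log p/\lambda$ labels. An unsupervised learner faces a computational barrier near $\min\{k^2,p\}/\lambda^2$ samples, although a number nearly linear in $k$ suffices statistically (Fan et al., 2018; Löffler et al., 2022; Even et al., 2025).

Azar and Nadler (2024) show that a polynomial time method can succeed by combining $L$ labeled and $n$ unlabeled samples when neither set suffices alone. Their upper and lower bounds on $n$ can differ by a power of $p$. We ask for the exact tradeoff: given $L$, is there a critical value of $n$, and what is it, including its constant? Even the correct power of $p$ would not answer this question. It would not say whether the transition is sharp, and it would not register the effect of $O(k/\lambda)$ additional labels.

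Let $R(\tau)$ be the expected squared norm of the posterior mean of the sign vector of $\boldsymbol\mu$, when each coordinate is observed at signal-to-noise ratio $\tau$. The labels supply $\tau_0=\lambda L/k$. We show that the critical value is

$$
n^*=\frac{k^2}{\lambda^2}\cdot\max_{0\le z\le\sqrt{\log p}}\ \frac{z}{R(\tau_0+z)}. \tag{1.1}
$$

Our contributions are the following.

- **Above the threshold.** For $n\ge(1+\varepsilon)n^*$, a decorrelated expectation-maximization (EM) algorithm recovers $\boldsymbol\mu$ exactly in $O(\log\log p)$ passes over the data (Theorem 3.4). Corollary 3.5 evaluates $n^*$ in closed form.
- **Below the threshold.** For $n\le(1-\varepsilon)n^*$, estimators of degree $p^{c}$ in the unlabeled data have vanishing correlation with the signal and the labels (Theorem 4.3). When $\tau_0\to\infty$, unlabeled data can multiply the squared correlation by at most an explicit factor smaller than $e$, and the algorithm approaches this factor (Theorem 4.4).
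- **A general lower bound.** Any strict supersolution of the state evolution equations bounds the accuracy of low-degree estimators (Theorem 4.2). The bound holds at finite sample size, for any aspect ratio, and for priors that vary across coordinates.

The lower bounds are unconditional statements about polynomials. They are evidence, not proof, of hardness for general algorithms, and such evidence can fail in other models (Jia and Vijayaraghavan, 2026).

**Comparison with Related Work:** The closest work is Azar and Nadler (2024). For $k=p^\alpha$ with $\alpha<1/2$ and $L=2\beta k\log p/\lambda$, their algorithm succeeds when $n$ exceeds $p^{1-\beta}$ by a power of $p$. Their low-degree bound concerns detection and requires $\beta<1/2-\alpha$. In our regime detection is easy, so we bound estimation directly. The power of $p$ in $R(\tau_0)$ is familiar from supervised feature selection (Donoho and Jin, 2009).

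Our iteration is an orthogonalized form of approximate message passing (AMP). The recursion behind (1.1) is the sparse limit of the usual state evolution (Bayati and Montanari, 2011; Lesieur et al., 2017). We use Gaussian conditioning (Bolthausen, 2014), orthogonalization (Montanari and Wu, 2022), and a decomposition into Gaussian iterates and small residuals (Li and Wei, 2022). The last step is an EM update followed by truncation and analyzed through its entrywise error, as in Wang et al. (2014). A factor $1/e$ of the same origin as ours appears for hidden cliques and submatrices (Deshpande and Montanari, 2015; Hajek et al., 2018).

Low-degree estimation bounds originate with Schramm and Wein (2022). Sohn and Wein (2025) obtain sharp thresholds from dual certificates, and we adopt that principle. Montanari and Wein (2022) prove that AMP is optimal at constant degree for a fixed prior, and Fu et al. (2026) prove optimality of AMP up to degree $o(n)$. We claim no improvement for fixed priors in the proportional regime. Here, conditioning on the labels gives each coordinate its own prior, with inclusion probabilities ranging from polynomially small to nearly one. The correlations of interest are themselves polynomially small. We therefore need a bound with multiplicative error that is uniform over priors.

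**Notation:** Norms are Euclidean unless marked, and $G$ is a standard normal variable. Scalar functions act entrywise on vectors. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if the ratio stays between positive constants. The constants $c,C$ may depend on fixed parameters but not on $p$.

We give the algorithm in §2, its guarantees in §3, and the lower bounds in §4. The proofs are in §5, with auxiliary calculations in the appendix.

## 2 Methodology

### 2.1 Model and Scalar Channel

Let $a=\sqrt{\lambda/k}$. Samples are drawn independently from

$$
\mathbf x=y\,a\,\mathbf s+\mathbf z,\qquad y\sim\mathrm{Unif}\{\pm1\},\quad \mathbf z\sim N(\mathbf 0,\mathbf I_p),\quad \mathbf s\in\{0,\pm1\}^p .
$$

We observe $L$ labeled and $n$ unlabeled samples, and we know $k$ and $\lambda$. The upper bounds hold uniformly over

$$
\mathcal S=\big\{\mathbf s\in\{0,\pm1\}^p:\ \big|\|\mathbf s\|_0-k\big|\le k^{2/3}\big\}.
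$$

The lower bounds use the prior with independent entries and $\mathbb P(s_j=1)=\mathbb P(s_j=-1)=k/(2p)$. This prior gives $\mathcal S$ probability $1-o(1)$.

Let $S$ be one entry from the prior, and observe $H=\tau S+\sqrt\tau\,G$. Put $\ell=\log[2(p-k)/k]$ and $B_\pm=e^{\pm h-\tau/2-\ell}$. Given $H=h$, the posterior means of $S$ and $S^2$ are

$$
\eta_\tau(h)=\frac{B_+-B_-}{1+B_++B_-},\qquad \rho_\tau(h)=\frac{B_++B_-}{1+B_++B_-}. \tag{2.1}
$$

The function in (1.1) is

$$
R(\tau)=p\,\mathbb E\,\eta_\tau(H)^2=k\,\mathbb E\,\eta_\tau(\tau+\sqrt\tau\,G). \tag{2.2}
$$

It is at most $k$. It is nondecreasing, because a weaker observation can be simulated from a stronger one.

### 2.2 Decorrelated EM Algorithm

The algorithm uses two disjoint unlabeled batches. The first forms the rows of $\mathbf X\in\mathbb R^{n_1\times p}$, and the second is $\mathbf x_1',\dots,\mathbf x'_{n_2}$. Starting from $\tau_0=a^2L$, define the deterministic schedule

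$$
R_t=R(\tau_t),\qquad \tau_{t+1}=\tau_0+n_1a^4R_t,\qquad \delta_t=\tau_{t+1}-\tau_t. \tag{2.3}
$$

The map $\mathrm{unit}(\cdot)$ normalizes a vector. If its argument is zero, it returns a unit vector in the range of the displayed projection, chosen by a fixed rule.

**Algorithm 1** (Decorrelated EM with $T$ iterations)

1. **Initialization.** Set $\mathbf h_0=a\sum y\,\mathbf x$, summing over the labeled samples. Set $\mathbf v_0=\eta_{\tau_0}(\mathbf h_0)$, $\mathbf P_{-1}=\mathbf 0$ and $\mathbf Q_{-1}=\mathbf 0$.
2. **For** $t=0,\dots,T-1$:
   - **Decorrelation.** $\mathbf e_t=\mathrm{unit}[(\mathbf I-\mathbf P_{t-1})\mathbf v_t]$ and $\mathbf P_t=\mathbf P_{t-1}+\mathbf e_t\mathbf e_t^\top$.
   - **E-step.** $\mathbf g_t=\mathrm{unit}[(\mathbf I-\mathbf Q_{t-1})\mathbf X\mathbf e_t]$ and $\mathbf Q_t=\mathbf Q_{t-1}+\mathbf g_t\mathbf g_t^\top$.
   - **M-step.** $\mathbf h_{t+1}=\mathbf h_t+\sqrt{\delta_t}\,(\mathbf I-\mathbf P_t)\mathbf X^\top\mathbf g_t+\delta_t\mathbf v_t$ and $\mathbf v_{t+1}=\eta_{\tau_{t+1}}(\mathbf h_{t+1})$.
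3. **Truncation.** With $\mathbf v=\mathbf v_T/\|\mathbf v_T\|$, compute
$$
\mathbf m=\frac1{\sqrt{n_2}}\sum_{i=1}^{n_2}\Big[\tanh(\langle\mathbf v,\mathbf x_i'\rangle)\,\mathbf x_i'-\mathrm{sech}^2(\langle\mathbf v,\mathbf x_i'\rangle)\,\mathbf v\Big].
$$
4. **Output.** $\widehat s_j=\mathrm{sign}(m_j)\,\mathbb 1\{|m_j|>(\log p)^{3/4}\}$, and the classifier $\mathbf x\mapsto\mathrm{sign}\langle\widehat{\mathbf s},\mathbf x\rangle$.

The E-step forms soft labels. It is linear because the current classifier is still weak. The projections let every iteration use the whole first batch while meeting independent Gaussian noise. They also remove part of the signal, and the term $\delta_t\mathbf v_t$ restores it.

## 3 Theory of Computation and Recovery

For $\alpha\in(0,1)$ and $\beta\in[0,1-\alpha)$, define

$$
\nu=\begin{cases}1-\alpha-2\beta,&\beta\le(1-\alpha)/3,\\[2pt] (1-\alpha-\beta)^2/(4\beta),&\beta>(1-\alpha)/3,\end{cases}\qquad
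u=\min\Big\{1,\frac{1-\alpha-\beta}{2\beta}\Big\},\qquad c_*=\frac{u(1+u)}2,
$$

with $u=1$ when $\beta=0$. Note that $\nu>0$.

**Assumption 3.1.** The strength $\lambda>0$ is fixed. As $p\to\infty$,

$$
k=p^{\alpha+o(1)},\qquad \frac{\tau_0}{2\log p}\to\beta\in[0,1-\alpha),\qquad \liminf\tau_0>0,\qquad \nu<\alpha .
$$

The condition $\beta<1-\alpha$ says that the labels alone do not suffice. The condition $\nu<\alpha$ says that $R_0$ grows polynomially. We discuss $\nu\ge\alpha$ in §4.2. The next lemma, proved in §A.1, collects the properties of $R$ that we need.

**Lemma 3.2.** Under Assumption 3.1 the following hold, uniformly in $0\le z\le\sqrt{\log p}$.

(a) $R_0=kp^{-\nu+o(1)}$ and $R_0\ge cke^{-\ell}$.

(b) $\displaystyle \frac{R(\tau_0+z)}{R_0}=(1+o(1))\,\frac{1-e^{-2(\tau_0+z)}}{1-e^{-2\tau_0}}\;e^{(c_*+o(1))z}$.

(c) If $\beta<(1-\alpha)/3$, then $R(\tau_0+z)\sim(k^2/p)\sinh(\tau_0+z)$. If $\beta>(1-\alpha)/3$, then

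$$
R_0\sim\frac{\pi k}{\sin(\pi u)\sqrt{2\pi\tau_0}}\exp\Big[-\frac{(\ell-\tau_0/2)^2}{2\tau_0}\Big].
$$

By (b), the function $zR_0/R(\tau_0+z)$ is at most $2ze^{-c_*z/2}$ for large $p$, and it is bounded away from zero at $z=1$. Hence

$$
n^*a^4R_0\asymp1,\qquad\text{and every maximizer in (1.1) satisfies } z\asymp1. \tag{3.1}
$$

### 3.1 Main Results

We first show that the iterates follow the schedule (2.3), even when the number of iterations grows.

**Proposition 3.3.** Suppose Assumption 3.1 holds, $n_1a^4R_0\asymp1$ and $T=O(\log\log p)$. Suppose also that $\delta_t\ge c>0$ and $R_t\le R_0\log^3p$ for all $t<T$. Then $\langle\mathbf v_T,\mathbf s\rangle/R_T\to1$ and $\|\mathbf v_T\|^2/R_T\to1$ in probability, uniformly over $\mathbf s\in\mathcal S$.

Above $n^*$ the schedule cannot stall, and this leads to exact recovery.

**Theorem 3.4.** Suppose Assumption 3.1 holds and $n\ge(1+\varepsilon)n^*$ for a fixed $\varepsilon>0$. Run Algorithm 1 with

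$$
n_1=\lceil(1+\varepsilon/2)n^*\rceil,\qquad n_2=\lceil n^*/\log p\rceil,\qquad T=\min\{t:R_t\ge R_0\log^3p\}.
$$

Then $T=O(\log\log p)$ and $\inf_{\mathbf s\in\mathcal S}\mathbb P(\widehat{\mathbf s}=\mathbf s)\to1$.

Both results are proved in §5.1. When $\widehat{\mathbf s}=\mathbf s$, the output is the Bayes classifier. Apart from evaluating the one dimensional integral $R$, the algorithm takes $O(Lp+np\log\log p)$ operations.

### 3.2 Implications for Specific Regimes

**Corollary 3.5.** Suppose Assumption 3.1 holds. If $\tau_0\to\infty$, then $n^*\sim k^2/(e\,c_*\lambda^2R_0)$. More explicitly:

- If $\beta<(1-\alpha)/3$, then
$$
n^*\sim\frac p{\lambda^2}\max_{z\ge0}\frac z{\sinh(\tau_0+z)} .
$$
If also $\tau_0\to\infty$, then
$$
n^*\sim\frac{2p}{e\lambda^2}\,e^{-\lambda L/k}. \tag{3.2}
$$
- If $\beta>(1-\alpha)/3$, then
$$
n^*\sim\frac k{\lambda^2}\cdot\frac{2\sin(\pi u)}{e\pi\,u(1+u)}\cdot\sqrt{2\pi\tau_0}\,\exp\Big[\frac{(\ell-\tau_0/2)^2}{2\tau_0}\Big].
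$$

*Proof.* By (3.1), only bounded $z$ matter in (1.1). Apply Lemma 3.2 and $\max_z ze^{-c_*z}=1/(ec_*)$. ∎

In the regime of (3.2), every $k/\lambda$ additional labels divide the threshold by $e$. Equivalently, for a given $n$ the transition occurs at

$$
L=\frac k\lambda\Big[\log\frac{2p}{\lambda^2n}-1+o(1)\Big].
$$

The transition window thus contains $o(k/\lambda)$ labels, even when $L$ is of order $k\log p/\lambda$. For $\alpha>1/2$, the corollary also gives the exact factor by which $L\asymp k/\lambda$ labels improve on the spectral threshold $p/\lambda^2$.

At the coarser level of exponents, $n^*=p^{\alpha+\nu+o(1)}$, and $\alpha+\nu<1-\beta$ whenever $\beta>0$. So Theorem 3.4 applies in part of the region that Azar and Nadler (2024) conjecture to be hard. For $\alpha=2/5$ and $n=k^{7/4}/\lambda^2$, it needs $\beta>0.15$, whereas their boundary is $\beta=0.3$.

## 4 Theory of Lower Bounds

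We first work in a general rank-one model. Let $I$ and $J$ be disjoint finite sets, and let $\xi_v\in[-1,1]$, $v\in I\cup J$, be independent with arbitrary laws. We observe

$$
X_{ij}=a\,\xi_i\xi_j+Z_{ij},\qquad i\in I,\ j\in J, \tag{4.1}
$$

with independent standard normal noise. Define the scalar overlap

$$
m_v(\tau)=\mathbb E\Big[\big(\mathbb E[\xi_v\mid\sqrt\tau\,\xi_v+G]\big)^2\Big].
$$

**Condition 4.1** Supersolution$(z,w,\delta)$. We have $z,w>0$ and $\delta\in(0,1)$, and with $\kappa=(1+\delta)/(1-\delta)$,

$$
\kappa a^2\sum_{j\in J}m_j(z)\le w,\qquad \kappa a^2\sum_{i\in I}m_i(w)\le z .
$$

With $\kappa=1$ and equalities, these are the fixed point equations of state evolution. We write $\tau_v=w$ for $v\in I$ and $\tau_v=z$ for $v\in J$.

### 4.1 Main Results

**Theorem 4.2.** Suppose Condition 4.1 holds and the integer $D\ge1$ satisfies

$$
2D^4a^2\le\delta^2\,zw\,e^{-5(z+w)}. \tag{4.2}
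$$

Then for every $o\in I\cup J$ and every polynomial $f$ of degree at most $D$,

$$
\big(\mathbb E[\xi_of(\mathbf X)]\big)^2\le\kappa\,m_o(\tau_o)\,\mathbb E f(\mathbf X)^2 .
$$

Up to the factor $\kappa$, a low-degree polynomial learns no more about $\xi_o$ than one scalar observation of strength $\tau_o$ reveals. The proof is in §5.2.

### 4.2 Implications for Semi-Supervised Classification

Draw $\mathbf s$ from the prior of §2.1. Let $\mathcal F_D$ be the square integrable polynomials of degree at most $D$ in the unlabeled data, whose coefficients are arbitrary measurable functions of the labeled data. Let $y_1$ be the label of the first unlabeled sample. With the convention $0/0=0$, define

$$
\mathrm{Corr}^2_D(\mathbf s)=\sup_{\mathbf f\in\mathcal F_D^p}\frac{(\mathbb E\langle\mathbf f,\mathbf s\rangle)^2}{k\,\mathbb E\|\mathbf f\|^2},\qquad
\mathrm{Corr}^2_D(y)=\sup_{f\in\mathcal F_D}\frac{(\mathbb E[y_1f])^2}{\mathbb Ef^2}.
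$$

The second quantity also covers prediction, since a test point is one more unlabeled sample. The labels alone give $\mathrm{Corr}_0^2(\mathbf s)=R_0/k$.

**Theorem 4.3.** Suppose Assumption 3.1 holds and $n\le(1-\varepsilon)n^*$ for a fixed $\varepsilon>0$. If $D=o(R_0^{1/4})$, then

$$
\mathrm{Corr}^2_D(\mathbf s)+\mathrm{Corr}^2_D(y)=O(R_0/k)=p^{-\nu+o(1)} .
$$

This covers $D=p^{c}$ for every $c<(\alpha-\nu)/4$. The next theorem identifies the constant.

**Theorem 4.4.** Suppose Assumption 3.1 holds, $\tau_0\to\infty$ and $n/n^*\to\vartheta\in(0,1)$. Let $\varphi\in(1,e)$ be the solution of $e\log\varphi=\vartheta\varphi$.

- If $D=o(R_0^{1/4})$, then $\mathrm{Corr}_D^2(\mathbf s)\le(\varphi+o(1))R_0/k$.
- For each $\varphi'<\varphi$ there is a constant $T$ such that, with $n_1=n$, the iterate of Algorithm 1 satisfies $\langle\mathbf v_T,\mathbf s\rangle^2/(k\|\mathbf v_T\|^2)\ge\varphi'R_0/k$ with probability $1-o(1)$.

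Both theorems are proved in §5.2. As $n$ rises toward $n^*$, the gain from unlabeled data rises toward the factor $e$. Just beyond $n^*$, recovery is exact.

## 5 Proof of Main Results

### 5.1 Proof of Results for Computation and Recovery

**Proof of Proposition 3.3:** Fix $\mathbf s\in\mathcal S$ and write $\mathbf X=a\mathbf y\mathbf s^\top+\mathbf Z$. We compare the algorithm with an ideal sequence that has independent coordinates.

*Independent noise.* Condition on $\mathbf y$ and $\mathbf h_0$, and reveal $\mathbf Z\mathbf e_0,\mathbf Z^\top\mathbf g_0,\mathbf Z\mathbf e_1,\mathbf Z^\top\mathbf g_1,\dots$ in this order. Each query vector is determined by earlier information and is orthogonal to the earlier queries on its side. By rotation invariance and induction, the restriction of $\mathbf Z$ to the two unqueried subspaces remains standard Gaussian. Thus, conditionally on the respective pasts,

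$$
\mathbf w_t:=(\mathbf I-\mathbf Q_{t-1})\mathbf Z\mathbf e_t\sim N(\mathbf 0,\mathbf I-\mathbf Q_{t-1}),\qquad(\mathbf I-\mathbf P_t)\mathbf Z^\top\mathbf g_t\sim N(\mathbf 0,\mathbf I-\mathbf P_t).
$$

Let $\mathbf N_t'$ be auxiliary independent standard Gaussian vectors. Then the vectors $\mathbf N_t=(\mathbf I-\mathbf P_t)\mathbf Z^\top\mathbf g_t+\mathbf P_t\mathbf N_t'$ are i.i.d. $N(\mathbf 0,\mathbf I_p)$ and independent of $\mathbf h_0$. By Chebyshev's and Markov's inequalities, with probability $1-o(1)$, for all $t<T$,

$$
|\langle\mathbf y,\mathbf w_t\rangle|\le\sqrt{n_1}\log p,\qquad\big|\|\mathbf w_t\|^2-(n_1-t)\big|\le\sqrt{n_1}\log p,\qquad\|\mathbf P_t\mathbf N_t'\|\le\log p. \tag{5.1}
$$

*Ideal sequence.* Define

$$
\bar{\mathbf h}_t=\mathbf h_0+\sum_{i<t}\big(\delta_i\mathbf s+\sqrt{\delta_i}\,\mathbf N_i\big),\qquad\bar{\mathbf v}_t=\eta_{\tau_t}(\bar{\mathbf h}_t),\qquad\Pi_t=\sum_{j:s_j\ne0}\rho_{\tau_t}(\bar h_{t,j}).
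$$

The next two lemmas are proved in §A.2.

**Lemma 5.1.** With probability $1-o(1)$, uniformly over $\mathcal S$, for all $i\le t\le T$,

$$
|\langle\bar{\mathbf v}_i,\bar{\mathbf v}_t\rangle-R_i|\le2R_t^{2/3},\qquad|\langle\bar{\mathbf v}_t,\mathbf s\rangle-R_t|\le2R_t^{2/3},\qquad\Pi_t\le R_t\log p .
$$

**Lemma 5.2.** If $\mathbf h_t=\bar{\mathbf h}_t+\theta\mathbf s+\mathbf r$ with $|\theta|\le1/2$, then

$$
\|\mathbf v_t-\bar{\mathbf v}_t\|\le\|\mathbf r\|+e|\theta|\sqrt{\Pi_t},\qquad|\langle\mathbf v_t-\bar{\mathbf v}_t,\mathbf s\rangle|\le e|\theta|\Pi_t+e\sqrt{\Pi_t}\,\|\mathbf r\|+8\|\mathbf r\|^2 .
$$

Lemma 5.2 does not involve $\|\mathbf s\|$, which is polynomially larger than $\sqrt{R_0}$. From now on we work on the event where (5.1) and Lemma 5.1 hold.

*Error recursion.* Let $\zeta_t=a\langle\mathbf y,\mathbf g_t\rangle$. Then $(\mathbf I-\mathbf P_t)\mathbf X^\top\mathbf g_t=\zeta_t(\mathbf s-\mathbf P_t\mathbf s)+\mathbf N_t-\mathbf P_t\mathbf N_t'$. The M-step therefore gives $\mathbf h_t=\bar{\mathbf h}_t+\theta_t\mathbf s+\mathbf r_t$, where $\theta_0=0$, $\mathbf r_0=\mathbf 0$ and

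$$
\begin{aligned}
\theta_{t+1}-\theta_t&=\sqrt{\delta_t}\,(\zeta_t-\sqrt{\delta_t}),\\
\mathbf r_{t+1}-\mathbf r_t&=\delta_t(\mathbf v_t-\mathbf P_t\mathbf s)-(\theta_{t+1}-\theta_t)\mathbf P_t\mathbf s-\sqrt{\delta_t}\,\mathbf P_t\mathbf N_t' .
\end{aligned} \tag{5.2}
$$

Put $\iota=\max\{R_0^{-1/3},a\sqrt{R_0}\}$. By Lemma 3.2(a) and $0<\nu<\alpha$, we have $\iota\le p^{-c}$. Define

$$
E_t=\iota+\max_{i\le t}\big(|\theta_i|+\|\mathbf r_i\|/\sqrt{R_0}\big).
$$

Below, $\widetilde O$ hides a power of $\log p$ that does not depend on $t$. We prove that

$$
t<T\ \text{ and }\ E_t\le\sqrt\iota\quad\Longrightarrow\quad E_{t+1}=\widetilde O(E_t). \tag{5.3}
$$

Let $\Delta_i=R_i-R_{i-1}$, with $R_{-1}=0$. By (2.3), $\delta_i=n_1a^4\Delta_i$. The hypotheses thus give $cR_0\le\Delta_i\le R_0\log^3p$ and $c\le\delta_i\le C\log^3p$ for $i<T$.

*Feature directions.* By Lemmas 5.1 and 5.2, for $i,i'\le t$,

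$$
\langle\mathbf v_i,\mathbf v_{i'}\rangle=R_{\min(i,i')}+\widetilde O(E_tR_0),\qquad\langle\mathbf v_i,\mathbf s\rangle=R_i+\widetilde O(E_tR_0).
$$

Set $\mathbf f_i=(\mathbf v_i-\mathbf v_{i-1})/\sqrt{\Delta_i}$, with $\mathbf v_{-1}=\mathbf 0$. The Gram matrix of $\mathbf f_0,\dots,\mathbf f_t$ is $\mathbf I+\widetilde O(E_t)$ in operator norm, and $\langle\mathbf f_i,\mathbf s\rangle=\sqrt{\Delta_i}+\widetilde O(E_t\sqrt{R_0})$.

The vectors $\mathbf e_i$ are the Gram–Schmidt orthonormalization of the $\mathbf f_i$. Hence $\mathbf e_i-\mathbf f_i$ is a combination of $\mathbf f_0,\dots,\mathbf f_i$ with coefficients $\widetilde O(E_t)$. Since $\mathbf v_t=\sum_{i\le t}\sqrt{\Delta_i}\,\mathbf f_i$ and $\mathbf P_t\mathbf s=\sum_{i\le t}\langle\mathbf e_i,\mathbf s\rangle\mathbf e_i$, we obtain

$$
b_t:=\langle\mathbf e_t,\mathbf s\rangle=\sqrt{\Delta_t}+\widetilde O(E_t\sqrt{R_0}),\qquad\|\mathbf P_t\mathbf s-\mathbf v_t\|=\widetilde O(E_t\sqrt{R_0}). \tag{5.4}
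$$

In particular $\|\mathbf P_t\mathbf s\|=\widetilde O(\sqrt{R_0})$.

*Soft labels.* The vector $\mathbf g_t$ is the normalization of $ab_t(\mathbf I-\mathbf Q_{t-1})\mathbf y+\mathbf w_t$. We have $ab_t=\widetilde O(\iota)$, $a\le\iota$ and $1/(n_1a^2)\asymp a^2R_0\le\iota^2$. By (5.1), the norm of this vector is $\sqrt{n_1}\,(1+\widetilde O(\iota))$. For $i<t$, (5.2) gives $\zeta_i=\widetilde O(1)$, so

$$
\|(\mathbf I-\mathbf Q_{t-1})\mathbf y\|^2=n_1-a^{-2}\sum_{i<t}\zeta_i^2=n_1(1+\widetilde O(\iota)).
$$

Using (5.1), (5.4) and $a^2\sqrt{n_1R_0}\asymp1$, we get

$$
\zeta_t=a^2\sqrt{n_1}\,b_t\,(1+\widetilde O(\iota))+\widetilde O(a)=\sqrt{\delta_t}+\widetilde O(E_t). \tag{5.5}
$$

Substituting (5.1), (5.4) and (5.5) into (5.2) proves (5.3).

Since $(\log p)^{O(T)}=p^{o(1)}$ and $E_0=\iota\le p^{-c}$, induction gives $E_t\le\iota\,p^{o(1)}\le\sqrt\iota$ for all $t\le T$. Lemmas 5.1 and 5.2 at $t=T$ complete the proof. ∎

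**Proof of Theorem 3.4:** By Lemma 3.2(b) and the monotonicity of $R$, the inequality $R_t<R_0\log^3p$ implies $\tau_t-\tau_0\le C\log\log p$. For such $t$, (1.1) gives $n^*a^4R_t\ge\tau_t-\tau_0$. With (3.1),

$$
\delta_t=n_1a^4R_t-(\tau_t-\tau_0)\ge(\varepsilon/2)\,n^*a^4R_0\ge c .
$$

Hence $T=O(\log\log p)$, and Proposition 3.3 applies. With probability $1-o(1)$, the number $b=a\langle\mathbf v,\mathbf s\rangle$ satisfies $a\sqrt{R_T}/2\le b\le\sqrt{2\lambda}$.

Condition on such a $\mathbf v$, which is independent of the second batch. Gaussian integration by parts cancels the $\mathrm{sech}^2$ term and gives

$$
\mathbb E\,\mathbf m=\sqrt{n_2}\;\mathbb E[\tanh(b+G)]\;a\,\mathbf s .
$$

The function $b\mapsto\mathbb E\tanh(b+G)$ vanishes at zero and has derivative at least $c$ on $[0,\sqrt{2\lambda}]$. So on the support of $\mathbf s$,

$$
s_j\,\mathbb Em_j\ge c\sqrt{n_2a^4R_T}\ge c'\log p .
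$$

Each coordinate of a summand of $\mathbf m$ is bounded in magnitude by $2$ plus the absolute value of a standard normal variable. The sub-Gaussian Hoeffding inequality and a union bound give $\|\mathbf m-\mathbb E\mathbf m\|_\infty\le C\sqrt{\log p}$ with probability at least $1-1/p$. Truncation at $(\log p)^{3/4}$ therefore returns $\mathbf s$ for large $p$. ∎

### 5.2 Proof of Results for Lower Bounds

**Proof of Theorem 4.2:** We construct a random variable $U$ such that $\mathbb E[\xi_of]=\mathbb E[Uf]$ for all $f$ of degree at most $D$, and $\mathbb EU^2\le\kappa m_o(\tau_o)$. The theorem then follows from Cauchy–Schwarz. The construction applies the following scalar identity at one vertex after another. It is proved in §A.3. We abbreviate $m_v=m_v(\tau_v)$.

**Lemma 5.3.** For each vertex $v$ and integers $t\ge1$, $d\ge0$, there is a bounded function $q_{v,t,d}$ on $[-1,1]$ such that, for every polynomial $\Psi$,

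$$
\mathbb E[\xi_v^t\,\Psi(\xi_v)]=\sum_{d\ge0}\frac1{d!}\,\mathbb E\big[q_{v,t,d}(\xi_v)\,\Psi^{(d)}(\xi_v)\big]. \tag{5.6}
$$

Moreover, $K_v(d):=\mathbb E\,q_{v,1,d}(\xi_v)^2$ satisfies $\sum_dK_v(d)\tau_v^d/d!=m_v$. For $t\ge2$ we have $q_{v,t,d}^2\le4^dm_ve^{\tau_v}/\tau_v$.

*Step 1: Expansion.* Let $\mathbf M=(a\xi_i\xi_j)$ and $F(\mathbf M)=\mathbb E_{\mathbf Z}f(\mathbf M+\mathbf Z)$. Then $F$ is a polynomial of degree at most $D$. Identify $A\in\mathbb N^{I\times J}$ with a bipartite multigraph. We rewrite $\mathbb E[\xi_oF(\mathbf M)]$ as a sum of terms of the form

$$
\mathbb E\Big[\psi\cdot\prod_{v\text{ active}}\xi_v^{t_v}\cdot\partial^AF(\mathbf M)\Big].
$$

In each term, every vertex is processed, active or untouched, and $\psi$ depends only on the variables at processed vertices. Initially only $o$ is active, with $t_o=1$, $A=0$ and $\psi=1$.

If a term has an active vertex, let $v$ be the first one in a fixed order. Condition on the other variables and apply (5.6) to $\partial^AF(\mathbf M)$ as a polynomial in $\xi_v$. The chain rule gives

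$$
\frac1{d!}\,\partial_{\xi_v}^d\,\partial^AF=\sum_{|\mathbf b|=d}\frac{a^d}{\mathbf b!}\prod_{v'}\xi_{v'}^{b_{v'}}\;\partial^{A+\mathbf b}F .
$$

Here $v'$ ranges over the side opposite to $v$, and $A+\mathbf b$ adds $b_{v'}$ copies of the edge $vv'$. In the term indexed by $\mathbf b$, draw $b_{v'}$ arcs from $v$ to $v'$, mark $v$ as processed, and absorb $a^dq_{v,t_v,d}(\xi_v)/\mathbf b!$ into $\psi$. If $v'$ is already processed, absorb $\xi_{v'}^{b_{v'}}$ into $\psi$ too. Otherwise add $b_{v'}$ to $t_{v'}$, which makes $v'$ active when $b_{v'}>0$.

Terms with more than $D$ arcs vanish and are dropped, so the procedure ends. Each final term corresponds to a directed multigraph $\mathcal H$, which we call a history. Let $A(\mathcal H)$ be its undirected version. Let $d_v$ be the out-degree of $v$, and $t_v$ its exponent when it was processed. Then

$$
\mathbb E[\xi_of]=\sum_{\mathcal H}\mathbb E\big[\psi_{\mathcal H}\,\partial^{A(\mathcal H)}F(\mathbf M)\big],\qquad|\psi_{\mathcal H}|\le\prod_{v\in\mathcal H}a^{d_v}|q_{v,t_v,d_v}(\xi_v)| .
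$$

The weights $\psi_{\mathcal H}$ do not depend on $f$.

Let $\mathrm{He}_A$ denote the product of monic Hermite polynomials with multi-index $A$. Gaussian integration by parts gives $\partial^AF(\mathbf M)=\mathbb E_{\mathbf Z}[\mathrm{He}_A(\mathbf Z)f(\mathbf M+\mathbf Z)]$. So the required identity holds for

$$
U=\sum_{\mathcal H}\psi_{\mathcal H}\,\mathrm{He}_{A(\mathcal H)}(\mathbf Z),\qquad\text{and}\qquad\mathbb EU^2=\sum_AA!\;\mathbb E\Big(\sum_{\mathcal H:A(\mathcal H)=A}\psi_{\mathcal H}\Big)^2 .
$$

*Step 2: Reduction to trees.* For each vertex of $\mathcal H$ other than $o$, select one arc from the vertex that first activated it. These arcs form a spanning tree directed away from $o$. Call the other arcs extra. Their number $g$ depends only on $A(\mathcal H)$.

Given $A$, a history is determined by its extra arcs. Each is one of at most $D$ edges with one of two directions, so at most $(2D)^g$ histories share the same $A$. Also $A!\le D^g$, because $A_{ij}!\le D^{A_{ij}-1}$ on each edge present, and these exponents sum to at most $g$. By Cauchy–Schwarz and the independence of the $\xi_v$,

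$$
\mathbb EU^2\le\sum_{\mathcal H}(2D^2)^{g}\prod_{v\in\mathcal H}a^{2d_v}\,\mathbb E\,q_{v,t_v,d_v}(\xi_v)^2 . \tag{5.7}
$$

Write $d_v=c_v+r_v$, where $c_v$ counts the children of $v$ in the tree and $r_v$ counts its extra outgoing arcs. Given the tree and the numbers $r_v$, each extra arc has at most $D$ possible heads. Including this choice, an extra arc from $v$ to $v'$ contributes the factor $2D^3a^2$ to (5.7). Since $\tau_v\tau_{v'}=zw$, condition (4.2) gives

$$
2D^3a^2\le\frac{\delta\tau_v}D\cdot\omega_{v'},\qquad\text{where }\ \omega_{v'}=\delta\tau_{v'}e^{-5\tau_{v'}}\le1 .
$$

Assign the first factor to the tail $v$. Every vertex with $t_{v'}\ge2$ is the head of an extra arc. Assign one factor $\omega_{v'}$ to each such vertex, and bound the remaining factors $\omega$ by one. By Lemma 5.3, for $t\ge2$,

$$
\omega_v\,\mathbb E\,q_{v,t,d}(\xi_v)^2\le\delta\,m_v4^de^{-4\tau_v}.
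$$

Thus, whatever the value of $t_v$, the factor at $v$ is at most $(\delta\tau_v/D)^{r_v}\,\overline K_v(c_v+r_v)$, where $\overline K_v(d)=K_v(d)+\delta m_v4^de^{-4\tau_v}$. Summing over the $r_v$ yields

$$
\mathbb EU^2\le\sum_{\mathcal T}a^{2\,\#\mathrm{edges}(\mathcal T)}\prod_{v\in\mathcal T}W_v(c_v),\qquad W_v(c)=\sum_{r=0}^{D-c}\Big(\frac{\delta\tau_v}D\Big)^r\,\overline K_v(c+r). \tag{5.8}
$$

The sum is over subtrees $\mathcal T$ of the complete bipartite graph rooted at $o$, and $W_v(c)=0$ for $c>D$.

*Step 3: Summing over trees.* Using $d!/(d-r)!\le D^r$ for $r\le d\le D$, and then Lemma 5.3,

$$
\sum_{c\ge0}W_v(c)\frac{\tau_v^c}{c!}\le\sum_{d\ge0}\overline K_v(d)\frac{\tau_v^d}{d!}\sum_{r\ge0}\delta^r=\frac{(1+\delta)m_v}{1-\delta}=\kappa m_v . \tag{5.9}
$$

Let $\Sigma_v^{(l)}$ be the sum in (5.8) over trees rooted at $v$ with depth less than $l$, so that $\Sigma_v^{(0)}=0$. Decompose a tree at its root and drop the requirement that the subtrees be disjoint. This gives

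$$
\Sigma_v^{(l+1)}\le\sum_{c\ge0}\frac{W_v(c)}{c!}\Big(a^2\sum_{v'}\Sigma_{v'}^{(l)}\Big)^c,
$$

where $v'$ ranges over the opposite side. If $\Sigma^{(l)}_{v'}\le\kappa m_{v'}$ for all $v'$, then Condition 4.1 bounds the bracket by $\tau_v$, and (5.9) gives $\Sigma_v^{(l+1)}\le\kappa m_v$. By induction, $\mathbb EU^2\le\kappa m_o$. ∎

**Proof of Theorem 4.3:** Consider any sequence $z\asymp1$ such that

$$
na^4\overline R\le(1-\varepsilon)z,\qquad\text{where }\overline R=R(\tau_0+z)\asymp R_0. \tag{5.10}
$$

By (3.1), a maximizer in (1.1) qualifies. Fix $\delta$ so small that $\kappa^4(1-\varepsilon)\le1$, and set $w=\kappa^2a^2\overline R=o(1)$.

Conditionally on the labeled data, the unlabeled data follow (4.1). The variables are $\xi_i=y_i$ and $\xi_j=s_j$, and the $s_j$ are independent under their posterior. The numbers $m_j(z)\in[0,1]$ are i.i.d. functions of the labeled data. Their sum has mean $\overline R$, because the strengths of independent Gaussian observations add. By the Chernoff bound, the event $\mathcal E=\{\sum_jm_j(z)\le\kappa\overline R\}$ has probability at least $1-e^{-cR_0}$.

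On $\mathcal E$, the first inequality of Condition 4.1 holds by the choice of $w$. For the second, note that $m_i(w)=\mathbb E\tanh^2(w+\sqrt w\,G)\le w+w^2$. For large $p$,

$$
\kappa a^2n(w+w^2)=\kappa^3(1+w)\,na^4\overline R\le z .
$$

Finally, (4.2) holds because $zw/a^2\asymp R_0$ and $D=o(R_0^{1/4})$.

On $\mathcal E$, apply Theorem 4.2 conditionally to each coordinate of the estimator. Off $\mathcal E$, use $\|\mathbf s\|^2\le p$ and $|y_1|=1$. Cauchy–Schwarz over the coordinates and over the labeled data gives

$$
\mathrm{Corr}_D^2(\mathbf s)\le\frac{\kappa^2\overline R+pe^{-cR_0}}k,\qquad\mathrm{Corr}_D^2(y)\le\kappa(w+w^2)+e^{-cR_0}. \tag{5.11}
$$

Since $R_0$ grows polynomially, both bounds are $O(R_0/k)$. ∎

**Proof of Theorem 4.4:** By Corollary 3.5, $na^4R_0\to\vartheta/(ec_*)$. Take $\bar\varphi\in(\varphi,e)$ and $z=(\log\bar\varphi)/c_*$. Lemma 3.2(b) gives $\overline R/R_0\to\bar\varphi$ and

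$$
\frac{na^4\overline R}z\to\frac{\vartheta\bar\varphi}{e\log\bar\varphi}<1 .
$$

So (5.10) holds for some $\varepsilon>0$, and (5.11) applies. Letting $\delta\downarrow0$ and then $\bar\varphi\downarrow\varphi$ proves the first claim.

For fixed $t$, (2.3) and Lemma 3.2(b) give $R_t/R_0\to\varphi_t$, where $\varphi_0=1$ and $\varphi_{t+1}=\exp(\vartheta\varphi_t/e)$. This sequence increases strictly to $\varphi$, so each $\delta_t$ has a positive limit. Choose $T$ with $\varphi_T>\varphi'$ and apply Proposition 3.3. ∎

## 6 Conclusion

Under Assumption 3.1, formula (1.1) separates exact recovery in nearly linear time from vanishing correlation for all low-degree estimators, with no loss in the constant. Three questions remain open: whether the same constant can be attained when $k$ and $\lambda$ are unknown, how far the degree bound $o(R_0^{1/4})$ can be raised, and whether hardness at this constant follows from a standard average-case assumption.

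## A Proof of Auxiliary Results

### A.1 Proof of Lemma 3.2

For uniformity it suffices to consider an arbitrary sequence $\tau\in[\tau_0,\tau_0+\sqrt{\log p}]$. Let $\sigma(x)=1/(1+e^{-x})$, $Y=\tau/2-\ell+\sqrt\tau\,G$ and $\Gamma(\tau)=\mathbb E\sigma(Y)$. Since the median of $Y$ is at least $-\ell$, we have $\Gamma\ge\sigma(-\ell)/2\ge ce^{-\ell}$.

By (2.1), $\eta_\tau$ equals $\sigma(\log B_+)-\sigma(\log B_-)$ times a factor in $[1,1+e^{-2\ell}]$. When $h=\tau+\sqrt\tau\,G$, the variable $\log B_+$ equals $Y$, and $\log B_-$ has the law of $Y-2\tau$. Hence

$$
R(\tau)/k=\Gamma(\tau)-\mathbb E\sigma(Y-2\tau)+o(\Gamma(\tau)). \tag{A.1}
$$

Gaussian integration by parts gives $\Gamma'=\tfrac12\mathbb E[(\sigma'+\sigma'')(Y)]=\mathbb E[\sigma(Y)(1-\sigma(Y))^2]$. We show in three cases that

$$
R(\tau)\sim k(1-e^{-2\tau})\Gamma(\tau),\qquad\Gamma'/\Gamma\to c_*,\qquad\Gamma=p^{-\nu+o(1)}. \tag{A.2}
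$$

Part (a) then follows, and part (b) follows by integrating $\Gamma'/\Gamma$. The first two cases also give part (c).

*Case $\beta<(1-\alpha)/3$.* Since $\sigma(x)=e^x(1-\sigma(x))$, exponential tilting gives, for $b\in\{0,2\}$,

$$
\mathbb E[\sigma(Y)(1-\sigma(Y))^b]=e^{\tau-\ell}\,\mathbb E(1-\sigma(Y+\tau))^{b+1}. \tag{A.3}
$$

Here $Y+\tau$ has mean at most $-c\log p$ and variance $O(\log p)$, so it tends to $-\infty$ in probability. Thus $\Gamma\sim\Gamma'\sim e^{\tau-\ell}$. In the same way, $\mathbb E\sigma(Y-2\tau)\sim e^{-\tau-\ell}$. As $\tau$ is bounded away from zero, (A.1) gives (A.2) and $R\sim(k^2/p)\sinh\tau$.

In the other two cases $\tau\to\infty$. Then $\mathbb E\sigma(Y-2\tau)\le e^{-\tau-\ell}=o(\Gamma)$, which proves the first relation in (A.2). Put $u_p=\ell/\tau-1/2$, so that $u_p\to u$. Writing out the density of $Y$,

$$
\mathbb E[\sigma(Y)(1-\sigma(Y))^b]=\frac{e^{-u_p^2\tau/2}}{\sqrt{2\pi\tau}}\int\sigma(x)(1-\sigma(x))^b\,e^{-u_px-x^2/(2\tau)}\,dx. \tag{A.4}
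$$

*Case $\beta>(1-\alpha)/3$.* Here $0<u<1$. By dominated convergence and the substitution $x\mapsto\sigma(x)$, the integral in (A.4) tends to the beta function $\mathrm B(1-u,b+u)$. This equals $\pi/\sin(\pi u)$ for $b=0$, and $c_*\pi/\sin(\pi u)$ for $b=2$. This proves (A.2) and the second formula in (c).

*Case $\beta=(1-\alpha)/3$.* By (A.4), $\Gamma'/\Gamma$ is the mean of the decreasing function $(1-\sigma)^2$ under a density tilted by $e^{-u_px}$. It is at most one, and it can only decrease if $u_p$ is replaced by a fixed $u'\in(0,1)$ below it. The previous case bounds its lower limit by $u'(1+u')/2$. Letting $u'\uparrow1$ gives $\Gamma'/\Gamma\to1$. Finally, $Y+\tau$ has mean $o(\log p)$ and variance of order $\log p$, so $\mathbb P(Y+\tau\le0)=p^{-o(1)}$. By (A.3), $\Gamma=e^{\tau-\ell}p^{-o(1)}=p^{-\nu+o(1)}$. ∎

### A.2 Proof of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1:** Suppose first that $s_j$ is drawn from the prior. Then $\bar h_{t,j}$ is sufficient for $s_j$ given $\bar h_{0,j},\dots,\bar h_{t,j}$, so $\bar v_{t,j}$ is the martingale of posterior means. Hence $p\,\mathbb E[\bar v_{i,j}\bar v_{t,j}]=R_i$ and $p\,\mathbb E|\bar v_{i,j}\bar v_{t,j}|\le R_t$ for $i\le t$.

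Now fix $\mathbf s\in\mathcal S$. By sign symmetry, the law of $\bar v_{i,j}\bar v_{t,j}$ depends only on $|s_j|$. The numbers of nonzero and zero coordinates differ from $k$ and $p-k$ by relative errors of at most $k^{-1/3}$. Therefore

$$
|\mathbb E\langle\bar{\mathbf v}_i,\bar{\mathbf v}_t\rangle-R_i|\le k^{-1/3}R_t\le R_t^{2/3}.
$$

Also $\mathbb E\langle\bar{\mathbf v}_t,\mathbf s\rangle=R_t\|\mathbf s\|_0/k$ is within $R_t^{2/3}$ of $R_t$. Both inner products are sums of independent terms, with variance at most $\mathbb E\|\bar{\mathbf v}_t\|^2\le2R_t$. By Chebyshev's inequality, a deviation larger than $R_t^{2/3}$ has probability at most $2R_0^{-1/3}$.

For $s_j=1$, use $\rho_\tau\le\eta_\tau+2B_-$ and $\mathbb EB_-=e^{-\tau-\ell}$. The case $s_j=-1$ is symmetric. With Lemma 3.2(a), this gives $\mathbb E\Pi_t\le CR_t$, so $\mathbb P(\Pi_t>R_t\log p)\le C/\log p$. A union bound over the $O((\log\log p)^2)$ events finishes the proof. ∎

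**Proof of Lemma 5.2:** From (2.1), $\eta_\tau'=\rho_\tau-\eta_\tau^2$, so $0\le\eta_\tau'\le\rho_\tau\le1$. Also $\rho_\tau(h+x)\le e^{|x|}\rho_\tau(h)$. Write $\rho_j=\rho_{\tau_t}(\bar h_{t,j})$.

Adding $\theta\mathbf s$ to the input changes only support coordinates of the output, each by at most $e|\theta|\rho_j$. Then adding $\mathbf r$ changes the output by at most $\|\mathbf r\|$ in norm. Since $\rho_j^2\le\rho_j$, the first bound follows.

For the second bound, let $s_j\neq0$. If $|r_j|\le1/2$, then $|v_{t,j}-\bar v_{t,j}|\le e\rho_j(|\theta|+|r_j|)$. Otherwise $|v_{t,j}-\bar v_{t,j}|\le2\le8r_j^2$. Sum over the support and apply Cauchy–Schwarz. ∎

### A.3 Proof of Lemma 5.3

We drop the index $v$. Let $V=\sqrt\tau\,\xi+G$ and $\chi(V)=\mathbb E[\xi\mid V]$.

For $t=1$, define

$$
q_{1,d}(x)=\tau^{-d/2}\,\mathbb E_G\big[\chi(\sqrt\tau\,x+G)\,\mathrm{He}_d(G)\big].
$$

Parseval's identity gives $\sum_dK(d)\tau^d/d!=\mathbb E\chi(V)^2=m$. Gaussian smoothing is a bijection on polynomials, so $\Psi(x)=\mathbb E\,\Xi(\sqrt\tau\,x+G)$ for some polynomial $\Xi$. Its Hermite expansion in $G$ is

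$$
\Xi(\sqrt\tau\,x+G)=\sum_d\frac{\tau^{-d/2}}{d!}\,\Psi^{(d)}(x)\,\mathrm{He}_d(G).
$$

Substituting this into $\mathbb E[\xi\Psi(\xi)]=\mathbb E[\xi\,\Xi(V)]=\mathbb E[\chi(V)\,\Xi(V)]$ proves (5.6).

For $t\ge2$, let $\xi'$ be an independent copy of $\xi$ and define $q_{t,d}(x)=\mathbb E[(\xi')^t(\xi'-x)^d]$. Taylor expansion of $\Psi(\xi')$ around $\xi$ proves (5.6). For $|x|\le1$ we have $|q_{t,d}(x)|\le2^d\,\mathbb E\xi^2$. Finally,

$$
\sqrt\tau\,\mathbb E\xi^2=\mathbb E[\xi V]=\mathbb E[\chi(V)V]\le\sqrt{m(1+\tau)},
$$

so $(\mathbb E\xi^2)^2\le me^\tau/\tau$. This gives the stated bound. ∎
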